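# Walk-Product Growth and the Complexity of Gauss-Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

This note classifies vector-valued Gauss-Markov random fields (GMRFs) by the cost of inference. Fix any finite set of invertible coupling matrices, and allow every graph, all edge weights and all local evidence. The normalized walk-products then grow either exponentially or like an integer power $\ell^a$ of the walk length.

(i) If $a\le 1$, inference takes nearly linear time.

(ii) If $2\le a<\infty$, it takes subquadratic time, but a nearly linear algorithm would improve polynomially on conjugate gradients for general sparse linear systems.

(iii) If growth is exponential, inference is as hard as general sparse linear systems. The only exception occurs in dimension two and is a scalar model in disguise.

The algorithms rest on a marginalization theorem. It reduces a field to a sparse core whose size is governed by the total departure of its couplings from scaled isometries.

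## 1 Introduction

Consider a GMRF with a state $x_s\in\mathbb R^d$ at each site $s$ and density proportional to $\exp\{-\frac12x'Jx+h'x\}$. Its mean is $\mu=J^{-1}h$ and its covariance is $P=J^{-1}$. We identify symmetric matrices with quadratic forms and study models of the form

$$x'Jx=\sum_s x_s'\Lambda_sx_s+\sum_{e=(s,t)}w_e\,|x_s-A_ex_t|^2. \tag{1}$$

Each edge says that $x_s$ is a noisy copy of $A_ex_t$. The matrices $\Lambda_s\succeq0$ hold the local *evidence*.

For $d=1$ and positive evidence, these are the pairwise-normalizable fields of Johnson [Joh02], which coincide with the walk-summable fields [MJW06]. Johnson analyzes them through *walk-products*, the products of edge coefficients along walks. For $d>1$ these products are matrices, and they can distort as well as scale. We show that the rate of distortion governs the cost of inference.

**Definition 1** *Let $\Gamma$ be a nonempty finite set of invertible $d\times d$ matrices. A* $\Gamma$-field *is a form $J\succ0$ as in (1), on any multigraph, with all $A_e\in\Gamma$ and $w_e>0$. Its* size *$M$ is the number of sites plus the number of edges.*

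**Definition 2** *Let $\Sigma$ list the matrices $A/|\det A|^{1/d}$, $A\in\Gamma$, and their inverses. A* word *is a product of members of $\Sigma$, and $G$ is the group of all words. Let $R(\ell)$ be the largest norm of a word of length at most $\ell$. The* degree *of $\Gamma$ is $a$ if $R(\ell)\asymp\ell^a$, and is $\infty$ if $R$ grows exponentially. We call $\Gamma$* split *if $d=2$ and its members permute one pair of distinct lines through the origin.*

Section 2 shows that the degree always exists and is an integer when finite.

We count exact real operations. Operations on $d\times d$ matrices, including singular value decompositions, cost $O(1)$, as do logarithms and random draws. Let $\kappa$ be a known bound on the condition number of $J$ after scalar rescaling of the sites to $\operatorname{tr}J_{ss}=1$. To *solve* a field is to find, with probability at least $3/4$, a vector $\hat\mu$ with $\|\hat\mu-\mu\|_J\le\epsilon\|\mu\|_J$. Constants may depend on $\Gamma$, and $\tilde O$ hides powers of the logarithms of sizes, condition numbers and $1/\epsilon$.

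Solving also gives the marginal covariances. If $h\sim\mathcal N(0,J)$ then $J^{-1}h\sim\mathcal N(0,P)$, so $\tilde O(\epsilon^{-2})$ solves estimate every block $P_{ss}$ to relative error $\epsilon$.

Our benchmark is a general *sparse system* $Bx=b$. Here $B$ is an $N\times N$ matrix with $O(1)$ entries in each row and column, and condition number at most $K$. The goal is $|Bx-b|\le\epsilon|b|$. Conjugate gradients on the normal equations take $\tilde O(N\min\{K,N\})$ operations.

The main result follows.

**Proposition 1** *Let $\Gamma$ have degree $a$, and let $\gamma\ge1$.*

*(i) If $a\le1$ or $\Gamma$ is split, every $\Gamma$-field can be solved in $\tilde O(M)$ operations.*

*(ii) If $2\le a<\infty$, every $\Gamma$-field can be solved in $\tilde O(M^{2-1/(a+1)})$ operations. An $\tilde O(M^\gamma)$ algorithm for $\Gamma$-fields solves every sparse system in $\tilde O((NK^{1/a})^\gamma)$ operations.*

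*(iii) If $a=\infty$ and $\Gamma$ is not split, an $\tilde O(M^\gamma)$ algorithm for $\Gamma$-fields solves every sparse system in $\tilde O(N^\gamma)$ operations.*

Taking $K=N$ gives the following.

**Corollary 1.1** *Assume that for no $\gamma<2$ can all sparse systems with $K\le N$ be solved in $\tilde O(N^\gamma)$ operations. Then $\Gamma$-fields can be solved in nearly linear time if and only if $a\le1$ or $\Gamma$ is split. For $2\le a<\infty$ the optimal exponent lies in*

$$\Big[\,2-\frac2{a+1},\ \ 2-\frac1{a+1}\,\Big].$$

A unipotent Jordan block of size $a+1$ has degree $a$, so under this assumption infinitely many different exponents occur. The block of size two is the constant-velocity model of tracking, which is nearly linear on every graph. The block of size three is the constant-acceleration model, which is not.

Nearly linear solvers are known for diagonally dominant systems [ST14], for scalar models with gains [DS08], and for orthogonal couplings and block diagonally dominant matrices [KLP+16, KS16]. These correspond to degree zero. Polynomial speedups are known for trusses under geometric assumptions [DS07, KPSZ18]. Part (i) assumes no geometry, and the couplings need not be consistent around cycles.

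The closest hardness result is that of Kyng and Zhang [KZ17]. They showed that two-commodity Laplacians, trusses and total variation matrices are as hard as general systems. Section 3 follows their idea of simulating three-term equations by gadgets. Among matrix-vector algorithms, the factor $K$ in the benchmark is optimal when $N$ is large compared with $K$ [DEM26]. The assumption in Corollary 1.1 is unproved, but Proposition 1 is unconditional.

## 2 Characterization of Walk-Product Growth

This section determines the possible growth rates and constructs words that attain them.

### 2.1 Triangular Form

The triangular form below is due to Conze and Guivarc'h [CG74].

**Lemma 1** *Suppose all eigenvalues of all words have modulus one. Then the linear span $\mathcal A$ of $G$ has an ideal $\mathcal N$ with $\mathcal N^a\ne0=\mathcal N^{a+1}$ for some $0\le a<d$. Moreover, there are coordinates $\mathbb R^d=W_0\oplus\dots\oplus W_a$ in which words are block lower triangular with orthogonal diagonal blocks, and members of $\mathcal N$ are strictly block lower triangular.*

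*Proof.* On a composition factor of the $G$-module $\mathbb R^d$, the image of $\mathcal A$ is a simple algebra, so its trace form is nondegenerate. Choose a basis of this image consisting of words $g_i$. The traces of $gg_i$ are bounded by $d$ for all $g\in G$, so $G$ is bounded on the factor.

Let $\mathcal N$ consist of the members of $\mathcal A$ that annihilate every composition factor. Then $\mathcal N^d=0$, and $G$ is bounded modulo $\mathcal N$. Hence $G$ is bounded on each quotient $\mathcal N^i\mathbb R^d/\mathcal N^{i+1}\mathbb R^d$ and preserves an inner product there. Take the $W_i$ to be complements representing these quotients. □

Write $X^{(r)}$ for the part of a matrix $X$ that maps each $W_i$ into $W_{i+r}$, and call it the part of *grade* $r$. For $\lambda\ge1$, let $\Theta_\lambda$ multiply $W_i$ by $\lambda^{-i}$. Conjugation by $\Theta_\lambda$ multiplies grade $r$ by $\lambda^{-r}$, so

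$$\Theta_\lambda A\Theta_\lambda^{-1}=A^{(0)}+O(1/\lambda),\qquad A\in\Sigma, \tag{2}$$

where $A^{(0)}$ is orthogonal.

### 2.2 Rate of Growth

**Proposition 2** *If some word has an eigenvalue of modulus other than one, the degree is $\infty$. Otherwise it is the integer $a$ of Lemma 1. If $1\le a<\infty$, then for large $\ell$ one can find, in $\tilde O(\ell)$ operations, a word $f$ of length $O(\ell)$ with $\|f^j\|\asymp\ell^a$ for $j=\pm1,\pm2$.*

*Proof.* The first claim follows by taking powers. In the other case put $\tilde g=\Theta_\ell g\Theta_\ell^{-1}$. By (2), every word of length $O(\ell)$ satisfies

$$\tilde g=O(1),\qquad g=\ell^a\big(\tilde g^{(a)}+O(1/\ell)\big). \tag{3}$$

Thus $R(\ell)=O(\ell^a)$, and it remains to construct $f$ when $a\ge1$.

Put $k(g)=g^{(0)}$ and $b(g)=g^{(1)}k(g)^{-1}$. Then

$$b(gu)=b(g)+k(g)\,b(u)\,k(g)^{-1}. \tag{4}$$

Conjugating $G$ by $I+X$, with $X$ of grade one, adds $k(g)Xk(g)^{-1}-X$ to $b(g)$. Choose $X$ to minimize $\sum_{A\in\Sigma}\|b(A)\|_F^2$. Since $k(A)^{-1}b(A)k(A)=-b(A^{-1})$, stationarity gives $\sum_{A\in\Sigma}b(A)=0$.

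Let $\mathcal T$ be the span of $b(G)$. By (4) it is invariant under conjugation by $k(G)$. A product of $a$ members of $\mathcal N$ equals the product of their grade-one parts, and these lie in the span of $\mathcal T\,k(G)$. Since $\mathcal N^a\ne0$, there are $t_1,\dots,t_a\in\mathcal T$ with $t_1\cdots t_a\ne0$.

Next we steer $b$ toward $\ell t$ for a fixed $t\in\mathcal T$. Fix $r$ such that the values of $b$ on words of length at most $r$ span $\mathcal T$. Counted with multiplicity, these values sum to zero, by (4) and induction on the length. By compactness there is $c>0$ such that every $y\in\mathcal T$ satisfies $\langle y,b(u)\rangle\ge c\|y\|_F$ for one of these short words $u$.

By (4), appending a suitable short word to $g$ therefore reduces $\|\ell t-b(g)\|_F$ by at least $c/2$, as long as this distance exceeds a fixed constant. After $O(\ell)$ steps, $b(g)=\ell t+O(1)$.

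The values of $k$ on words of length at most $\log\log\ell$ form an $o(1)$-net of the compact closure of $k(G)$. Appending the best such word makes $k(g)=I+o(1)$. We obtain a word $g_t$ of length $O(\ell)$ with

$$\tilde g_t=I+t+(\text{bounded terms of grade}\ge2)+o(1).$$

Hence $\prod_{i=1}^a(\tilde g_{t_i}-I)=t_1\cdots t_a+o(1)$. Expanding the product shows that one of its $2^a$ subproducts $g$ has $\|\tilde g^{(a)}\|=\Omega(1)$. Also $\tilde g=U+o(1)$, where $U$ is bounded and block triangular with identity diagonal blocks.

The map $j\mapsto(U^j)^{(a)}$ is a polynomial of degree at most $a$, and its value at $1$ has norm $\Omega(1)$. The $a+1$ sets $\{\pm j,\pm2j\}$, for $j=1,3,\dots,2a+1$, are disjoint. By Lagrange interpolation, the polynomial has norm $\Omega(1)$ throughout one of them. For that $j$, take $f=g^j$ and apply (3). □

## 3 Hard Subclasses of GMRFs

This section proves the reductions in Proposition 1. Throughout it, either $1\le a<\infty$, or $a=\infty$ and $\Gamma$ is not split.

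Let $\delta>0$ be small. Put $\ell=\lceil\delta^{-1/a}\rceil$ in the first case and $\ell=\lceil\log(1/\delta)\rceil$ in the second. Call a number *moderate* if it lies between $\delta^{C}$ and $\delta^{-C}$ for a constant $C$. Words of length $O(\ell)$ have moderate singular values.

**Definition 3** *A* walk norm *is a norm $\nu(x)=\alpha|gx|$, where $\alpha$ is moderate and $g$ is a word of length $O(\ell)$.*

**Lemma 2** *One can construct one of the following configurations, with vectors of moderate length.*

*(i) Walk norms $\nu_1,\nu_2,\nu_3$ and vectors $s_1,s_2,s_3$ with $\nu_i(s_i)\le\delta$ and $\nu_i(s_j)\asymp1$ for $i\ne j$.*

*(ii) Walk norms $\nu_1,\nu_2$, a vector $s$ and a plane $Y$ with $\nu_1(s)=1$, $\nu_2(s)\le\delta$, and $\nu_1\le\delta\nu_2$ on $Y$.*

*Proof.* Suppose $a<\infty$, and take $f$ from Proposition 2. Any two matrices attain at least a third of their norms on a common unit vector: one of their two maximizers works, or else the normalized sum does. So there are unit vectors $v_j$ with $|f^{i-j}v_j|\asymp\ell^a$ for both $i\in\{1,2,3\}\setminus\{j\}$. Then $\nu_i(x)=\ell^{-a}|f^ix|$ and $s_j=f^{-j}v_j$ satisfy (i).

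Suppose $a=\infty$. Some word $g$ has eigenvalues with $|\lambda_1|\ge\dots\ge|\lambda_d|$ and $|\lambda_1|>|\lambda_d|$. Let $r$ be a large constant multiple of $\ell$.

If $d=2$, let $E_1,E_2$ be the eigenlines of $g$. The norm $|\lambda_1|^{-r}|g^rx|$ is exponentially small on $E_2$, and tends to a positive limit at each fixed vector outside $E_2$. The norm $|\lambda_2|^r|g^{-r}x|$ does the same for $E_1$. Since $\Gamma$ is not split, some word $u$ carries one of these lines to a third line $E_3$. Composing the corresponding norm with $u^{-1}$ gives such a norm for $E_3$. Unit vectors $s_j\in E_j$ now satisfy (i).

If $d\ge3$, we may assume $|\lambda_2|>|\lambda_d|$, replacing $g$ by $g^{-1}$ if necessary. The singular values $\sigma_j$ of $g^r$ satisfy $\sigma_j^{1/r}\to|\lambda_j|$ [Yam67], so $\sigma_d/\sigma_2\le\delta^2$. Let $Y$ be spanned by the first two right singular vectors, and let $s$ be the last. Then $\nu_1(x)=|x|$ and $\nu_2(x)=(\sigma_2\sigma_d)^{-1/2}|g^rx|$ satisfy (ii). □

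**Definition 4** *A* network *consists of sites, each confined to a subspace of $\mathbb R^d$, together with evidence terms and* bars *$\nu(x_s-x_t)^2$, where $\nu$ is a walk norm. Its energy is the sum of these terms. A* port *is a site confined to the line of some $s_j$ (its* type*), or of $s$, and is identified with its scalar coordinate on that line.*

*A network* realizes *a linear form $c'x$ in designated ports if its energy $E(x)$, minimized over the other sites, satisfies*

$$E(x)+\delta^2|x|^2\asymp(c'x)^2+\delta^2|x|^2.$$

**Lemma 3** *Every linear form with bounded coefficients in $O(1)$ ports is realized by a network of size $O(1)$. All its terms have norm at most $\delta^{-O(1)}$, and every site is joined by bars to a port.*

*Proof.* First note a substitution rule. Let $y$ be a new port with evidence $\delta^2y^2$, and let $\phi,\psi$ be linear with bounded coefficients. Networks realizing $y-\phi(x)$ and $\psi(x,y)$ together realize $\psi(x,\phi(x))$. The upper bound follows by setting $y=\phi(x)$, and the lower bound by the triangle inequality. Using partial sums, it therefore suffices to treat forms in three ports. Below, $E$ is the energy of an arbitrary assignment.

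*Configuration (i).* Given ports $x_i,x_j$ of different types $i,j$, introduce a site $y_{ij}=us_i+vs_j$ with bars

$$\nu_j(y_{ij}-x_is_i)^2+\nu_i(y_{ij}-x_js_j)^2.$$

These give $|u-x_i|=O(\sqrt E+\delta|v|)$ and $|v-x_j|=O(\sqrt E+\delta|u|)$. Hence

$$|u-x_i|+|v-x_j|=O(\sqrt E+\delta|x|). \tag{5}$$

The choice $(u,v)=(x_i,x_j)$ costs $O(\delta^2|x|^2)$. So evidence $(\alpha u+\beta v)^2$ at $y_{ij}$ realizes $\alpha x_i+\beta x_j$. By substitution, we can copy any bounded multiple of a port to a port of any type.

It remains to realize a single form $c'x$ with all $|c_j|\asymp1$, on ports of types $1,2,3$. For $i=1,2$, choose a linear functional $p_i$ with $|p_i|\le\nu_i$ and $|p_i(s_j)|\ge\nu_i(s_j)/\sqrt2$ for both $j\ne i$. The unit vector bisecting the smaller angle between the two lines, in the inner product of $\nu_i$, gives one. Choose signs so that $p_1(s_3)p_2(s_3)>0$.

Introduce $y_{23}$ and $y_{13}$ as above, and an unconfined site $z$ with terms

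$$\nu_1(z-y_{23})^2+\nu_2(z-y_{13})^2+\big(p_1(z)+p_2(z)\big)^2.$$

Put $c=\big(p_2(s_1),\ p_1(s_2),\ p_1(s_3)+p_2(s_3)\big)$. By (5),

$$p_1(z)+p_2(z)=c'x+O(\sqrt E+\delta|x|),$$

which gives the lower bound. The assignment $z=\sum_jx_js_j$, $y_{ij}=x_is_i+x_js_j$ gives the upper bound.

*Configuration (ii).* Forms with $|c|\le\delta$ need no network. For the others we may take $|c|=1$ and rescale the bars afterward. Let $u=(u_1,u_2,u_3)$ be a linear isometry from $(Y,\nu_2)$ onto $c^\perp$. Introduce a site $y\in Y$ and three sites $z_j=y_j+u_j(y_j)s$ with $y_j\in Y$. Use the bars

$$\sum_{j=1}^3\big[\nu_2(z_j-y)^2+\nu_1(z_j-x_js)^2\big].$$

For the upper bound, take all $y_j=y$, with $u(y)$ the projection of $x$ onto $c^\perp$.

For the lower bound, put $t=\max_j\nu_2(y_j)$. Both $\nu_2(y_j-y)$ and $|u_j(y_j)-x_j|$ are at most $\sqrt E+\delta t$. So $|u(y)-x|=O(\sqrt E+\delta t)$. Since $\nu_2(y)=|u(y)|$, it follows that $t=O(|x|+\sqrt E)$. Therefore $|c'x|=|c'(x-u(y))|=O(\sqrt E+\delta|x|)$. □

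**Proposition 3** *Let $B$ be the matrix of a sparse system, scaled so that $\|B\|\asymp1$, and let $\delta$ be a small constant times $1/K$. In $\tilde O(N\ell)$ operations one can build a $\Gamma$-field of size $O(N\ell)$ with $\kappa\le\delta^{-O(1)}$, together with $N$ single-site linear functionals whose joint marginal information matrix is $\asymp B'B$.*

*Proof.* Take one port for each unknown, with evidence $\delta^2x_i^2$, and realize each row of $B$ by Lemma 3. The minimum energy given these ports is $\asymp|Bx|^2+\delta^2|x|^2\asymp|Bx|^2$.

Now remove the confinements. Extend the evidence terms and port coordinates by orthogonal projection. At each confined site add the evidence $\delta^{-C}\operatorname{dist}(\cdot,\text{subspace})^2$, with $C$ large. Each site occurs in $O(1)$ terms. So the new energy is within constant factors of the old energy at the projected states plus these penalties.

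The resulting form has moderate eigenvalues. Indeed, every port now has moderate evidence in all directions, and every site is $O(1)$ bars from a port.

It remains to replace each bar $\nu(x-\bar x)^2$ by edges. Write its word, up to a scalar, as $A_r\cdots A_1$ with each $A_j$ in $\Gamma\cup\Gamma^{-1}$. An empty word may be replaced by one letter, at a constant factor. Put $g_j=A_j\cdots A_1$.

Build a path $y_0=x,y_1,\dots,y_r$ whose $j$th edge has residual $y_j-A_jy_{j-1}$ if $A_j\in\Gamma$, and $y_{j-1}-A_j^{-1}y_j$ otherwise. Build a second such path from $\bar x$, ending at the same site $y_r$.

In the variables $z_j=g_j^{-1}y_j$, the $j$th edge is $\asymp w_j|g_j(z_j-z_{j-1})|^2$. Choose the weights so that the two last edges are $\asymp\nu(z_j-z_{j-1})^2$, and the others lie between $r$ and $\delta^{-O(1)}$ times that quantity. The minimum over the interior sites is then $\asymp\nu(x-\bar x)^2$. The lower bound is Cauchy-Schwarz, and the upper bound puts the whole difference on a last edge.

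After rescaling $y_j$ by $|\det g_j|^{-1/d}$, the change of variables from $z_j$ has moderate singular values. So the whole field has moderate eigenvalues. Normalizing the traces preserves this. □

**Corollary 3.1** *The reductions in Proposition 1 (ii) and (iii) hold.*

*Proof.* Let $\Pi$ collect the functionals and put $S=(\Pi J^{-1}\Pi')^{-1}\asymp B'B$. We have $\|\Pi z\|_S\le\|z\|_J$ and $\|J^{-1}\Pi'r\|_J=\|S^{-1}r\|_S$. So solving the field with $h=\Pi'r$ applies $S^{-1}$ to the same relative accuracy.

With a small constant accuracy, Richardson iteration on $B'Bx=B'b$, preconditioned by $S$, converges in $O(\log(1/\epsilon))$ steps. Each solve is made reliable by repeating it and keeping the output with the least value of $\frac12z'Jz-h'z$. □

For $a=1$ the field has size $O(NK)$. Thus the nearly linear bound proved next recovers the conjugate gradient bound $\tilde O(NK)$ for all sparse systems.

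## 4 Estimation of GMRFs of Finite Degree

This section proves the algorithmic claims. We work in a larger class of fields that is closed under marginalization.

**Definition 5** *A* link *between distinct sites is a form $q=|Fx_s-Hx_t|^2$ with $F,H$ invertible. Its* defect *is*

$$\beta(q)=\log\operatorname{cond}F+\log\operatorname{cond}H,$$

*where $\operatorname{cond}F=\|F\|\|F^{-1}\|$. A* linked field *is a positive definite sum of links and evidence. Its* total defect *$\Delta$ is the sum of the defects of its links.*

Scalar rescaling of sites leaves defects unchanged, and every scalar link has defect zero.

### 4.1 Marginalization of One Site

Marginalizing a site joins its links in pairs, and their defects add. The following weighting keeps the total under control.

**Definition 6** *The* leverage *of a form $q$ is $\tau(q)=E\,q(x)$, where $x\sim\mathcal N(0,J^{-1})$. The* load *$D(v)$ of a site $v$ is the total leverage of its links plus $2\tau(\Lambda_v)$.*

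If there are $n$ sites then $\tau(J)=dn$, so the average load is $2d$.

**Lemma 4** *Suppose the links at $v$ are $q_i=w_i|x_v-z_i|^2$, where $z_i=A_ix_{t_i}$. Then the minimum over $x_v$ of $\sum_iq_i+x_v'\Lambda_vx_v$ is a sum of evidence and of links $q$, at most $2^d$ for each pair $(i,j)$, such that*

$$\sum_q\tau(q)\beta(q)\le\big(1+(D(v)-2d)_+\big)\sum_i\tau(q_i)\beta(q_i). \tag{6}$$

*Proof.* We may assume that $v$ has a link. Put

$$W=\sum_iw_i,\quad \bar z=\frac1W\sum_iw_iz_i,\quad C=W(WI+\Lambda_v)^{-1},\quad c=\|C\|\le1.$$

The minimizer is $m=C\bar z$, and the minimum is $\sum_iw_i|z_i|^2-W\bar z'C\bar z$.

Write $C/c=\sum_U\pi_UU$ as a convex combination of the $2^d$ orthogonal matrices that are diagonal sign matrices in an eigenbasis of $C$. The minimum then equals

$$(1-c)\sum_iw_i|z_i|^2+\frac c2\sum_{i,j,U}\frac{w_iw_j}{W}\,\pi_U\,|z_i-Uz_j|^2. \tag{7}$$

The terms involving one site are evidence. The others are links of defect $\beta(q_i)+\beta(q_j)$.

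Put $\sigma^2=W^{-1}\sum_jw_jE|z_j|^2$. By the symmetry of $C$, the left side of (6) is at most $\sum_i\beta(q_i)u_i$, where

$$u_i=w_i\big(cE|z_i|^2+c\sigma^2-2E\,z_i'm\big).$$

Given the other sites, $x_v$ has mean $m$ and covariance $C/W$. Hence

$$\tau(q_i)=w_i\big(E|z_i|^2+E|x_v|^2-2E\,z_i'm\big),\qquad \tau(q_i)\ge\frac{w_i\operatorname{tr}C}W\ge\frac{cw_i}W.$$

Since $c\le1$, subtraction gives $u_i-\tau(q_i)\le cw_i(\sigma^2-E|x_v|^2)$.

Finally, the identity $E\,x_v'(Jx)_v=d$ reads $WE|x_v|^2+\tau(\Lambda_v)-WE\,\bar z'x_v=d$. Subtracting twice this from the definition of the load gives

$$D(v)-2d=W(\sigma^2-E|x_v|^2).$$

Therefore $u_i-\tau(q_i)\le(cw_i/W)(D(v)-2d)\le\tau(q_i)(D(v)-2d)_+$. □

In particular, marginalizing a site of at most average load never increases the leverage-weighted defect.

### 4.2 Marginalization to a Core

We now iterate Lemma 4 while discarding links at random. Sampling by leverage is due to Spielman and Srivastava [SS11]. The martingale analysis of randomized elimination is due to Kyng and Sachdeva [KS16]. The new ingredients are inequality (6) and the pivot rule that exploits it.

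Let $L$ be a large constant times $\log(2M\kappa)$, and put $\eta=L^{-4}$. A *sketch* of $J$ is a linear functional $\hat\tau$ that can be evaluated in $\tilde O(1)$ operations on any form in at most two sites, and lies within a factor $1\pm\eta$ of $\tau$ on all positive semidefinite such forms.

We use the matrix Freedman inequality [Tro11]. Let $Y_k$ be a martingale of symmetric $p\times p$ matrices, starting at zero, with increments $X_k$ of norm at most $r$. Put $V_k=\sum_{j\le k}E[X_j^2\mid\text{past}]$. Then

$$\Pr\{\exists k:\ \|Y_k\|\ge t,\ \|V_k\|\le\sigma^2\}\le2p\exp\Big(-\frac{t^2/2}{\sigma^2+rt/3}\Big). \tag{8}$$

**Proposition 4** *Given a linked field $J$ of size $M$, a sketch, and a set $T$ of sites, one can compute in $\tilde O(M)$ operations an ordering of the sites and a form*

$$\hat J=\sum_{v\text{ eliminated}}(x_v-m_v)'D_v(x_v-m_v)+S \tag{9}$$

*such that, with probability $1-O(L^{-4})$:*

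*(i) $(1-\eta)J\preceq\hat J\preceq(1+\eta)J$;*

*(ii) each $D_v\succ0$, and each $m_v$ is a linear function of $\tilde O(1)$ later sites;*

*(iii) the* core *$S$ is a linked field of size $\tilde O(1+\Delta)$ on the uneliminated sites, which come last;*

*(iv) $T$ lies among the last $\tilde O(1+\Delta+|T|)$ sites.*

*Proof.* To *thin* a link $q$, put $p=\min\{1,L^{13}\hat\tau(q)\}$. Replace $q$ by $q/p$ with probability $p$, and delete it otherwise. Every surviving link has $\hat\tau\ge L^{-13}$.

Begin by thinning all links. Let $S$ be the current field and $n$ its number of sites. Let $\hat D(v)$ be the load computed with $\hat\tau$, and put $e(v)=(\hat D(v)-2d)_+$. A site $v$ is *eligible* if

- $e(v)\le1$;
- all its links have defect at most $L^{-8}$;
- $v\notin T$, or $n<4L^2|T|$.

While $n>L^{28}(1+\Delta)$, perform the following steps.

1. Choose an eligible $v$ with probability $1/(Z(\eta+e(v)))$, where $Z$ normalizes.
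2. Replace each link $|Fx_v-Hx_t|^2$ by $\sigma_{\min}(F)^2|x_v-F^{-1}Hx_t|^2$.
3. Complete the square in $x_v$, set that square aside, and keep the remainder (7).
4. Thin the new links.

Step 2 does not increase any defect, and it reduces each affected form by a fraction at most $2L^{-8}$. Let $\hat J$ be $S$ plus the squares set aside. Then $S^{-1}$ is the restriction of $\hat J^{-1}$ to the current sites.

Put $\Psi=\sum_q\hat\tau(q)\beta(q)$, summed over the current links. Call a state *good* if (i) holds and $\Psi\le L^4(1+\Delta)$. For the analysis, stop at the first state that is not good.

*The pivot distribution.* In a good state, at most $L^{21}\Psi\le n/L^3$ links have defect above $L^{-8}$. So the last two eligibility conditions exclude at most $n/(2L^2)$ sites. Also

$$\sum_v\hat D(v)=2\hat\tau(S)\le2dn(1+\eta)^2.$$

If at least $n/L^2$ sites have $e(v)=0$, then $Z\ge nL^2/2$. Otherwise, since loads are nonnegative,

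$$\sum_ve(v)\le6d\eta n+2dn/L^2\le8dn/L^2.$$

Then at least $n/4$ eligible sites have $e(v)\le16d/L^2$. In both cases $Z=\Omega(nL^2)$, and each site is chosen with probability $O(L^2/n)$.

*The potential.* After step 2, leverages in the current field agree with $\hat\tau$ within $1\pm O(\eta)$. By Lemma 4, steps 2 and 3 increase $\Psi$ by at most $O(\eta+e(v))\Psi_v$, where $\Psi_v$ is the contribution of the links at $v$.

Thinning preserves $\Psi$ in expectation, and $\sum_v\Psi_v=2\Psi$. So the expected increase is $O(\Psi/Z)=O(\Psi/(nL^2))$. The product of the factors $1+O(1/(nL^2))$ over all steps is $O(1)$.

An original link has rank $d$ and is dominated by $J$, so its leverage is at most $d$. Thus initially $E\Psi\le2d\Delta$. By the maximal inequality for nonnegative supermartingales, $\Psi$ ever exceeds $L^4(1+\Delta)$ with probability $O(L^{-4})$.

*The spectral error.* Conjugate all forms by $J^{-1/2}$, so that $J=I$ and $\tau$ is the trace. Let $Q_k$ be the sum of the links and evidence at the $k$th pivot. Then $0\preceq Q_k\preceq2I$ and $E[Q_k\mid\text{past}]\preceq O(L^2/n)I$. Applying (8) to the centered sum gives

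$$\sum_kQ_k\preceq O(L^3)I$$

except with probability $2dMe^{-\Omega(L^3)}$. On this event, step 2 causes a total error $O(L^{-5})\le\eta/2$. Step 3 causes none.

Thinning a link $q$ is a martingale increment of norm at most $2L^{-13}$, with conditional second moment at most $2L^{-13}q$. The links thinned initially sum to at most $I$. Those thinned at the $k$th pivot sum to at most $Q_k$. So on the event above, the predictable variation is $O(L^{-10})$. By (8), the thinning error reaches $\eta/2$ with probability at most $2dMe^{-\Omega(L^2)}$.

Thus all states are good with probability $1-O(L^{-4})$.

*The cost.* A pivot has at most $(2d+1)L^{13}$ links. So each step costs $\tilde O(1)$, with the pivot weights kept in a balanced tree, and (ii) holds. The core has at most $L^{13}\hat\tau(S)=O(L^{13}n)$ links, which gives (iii). Claim (iv) follows from the last eligibility condition. □

The form (9) is a block triangular factorization. Its marginal on a final segment $U$ of the ordering, containing the core, is obtained by dropping the earlier squares. So multiplication by $(\hat J^{-1})_{UU}$ costs $\tilde O(|U|)$ operations and one multiplication by $S^{-1}$. If $S^{-1}$ is replaced by a matrix between $S^{-1}/\omega$ and $S^{-1}$, the result lies between $(\hat J^{-1})_{UU}/\omega$ and $(\hat J^{-1})_{UU}$.

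### 4.3 Computation of Sketches

A *preconditioner* for $J$ will mean a symmetric linear operator within a known factor $\tilde O(1)$ of $J^{-1}$.

**Lemma 5** *Given a preconditioner, a sketch can be computed with probability $1-O(L^{-4})$, using $\tilde O(1)$ applications of it and $\tilde O(M)$ further operations.*

*Proof.* A fixed number $\tilde O(1)$ of Richardson steps gives a symmetric operator $Y$ within $1\pm\eta/10$ of $J^{-1}$. Draw $\zeta\sim\mathcal N(0,J)$ as a sum of independent contributions from the terms of $J$. Then $Y\zeta$ has covariance within $(1\pm\eta/10)^2$ of $J^{-1}$.

In fixed dimension, the empirical second moment of $r$ centered Gaussian samples is within $1\pm\eta/2$ of the covariance, except with probability $O(e^{-\Omega(r\eta^2)})$ [Ver18]. Take $r=O(L/\eta^2)$ samples and a union bound over pairs of sites. Let $\hat\tau(q)$ be the sample average of $q$. □

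Sketches require preconditioners, which in turn require sketches. We break this circle by decreasing a regularizer, as in [KLM+14].

Normalize the traces, so that $\lambda_{\min}(J)\ge1/(d\kappa)$. For $\theta=\operatorname{tr}J$, the operator $I/\theta$ preconditions $J+\theta I$. A preconditioner for $J+2\theta I$ also serves for $J+\theta I$. So it yields a sketch, and then a fresh factorization (9), for $J+\theta I$. After $O(L)$ halvings, $\theta\le\lambda_{\min}(J)$. We call this procedure *continuation*.

**Corollary 4.1** *Every linked field can be solved in $\tilde O(M+\Delta^2)$ operations.*

*Proof.* Use continuation. Apply $S^{-1}$ exactly by conjugate gradients, which take $\tilde O((1+\Delta)^2)$ operations on the core. Finish with Richardson iteration. □

### 4.4 Multilevel Algorithm

Let $\Gamma$ have finite degree $a$, and use the coordinates of Lemma 1. Measuring the residuals in these coordinates changes $J$ only by constant factors, which preconditioning absorbs. Define

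$$x'J_\lambda x=\sum_sx_s'\Lambda_sx_s+\sum_ew_e|\Theta_\lambda(x_s-A_ex_t)|^2.$$

Then $J_1=J$, and

$$\lambda^{-2a}J\preceq J_\lambda\preceq J,\qquad J_{2\lambda}\preceq J_\lambda\preceq4^aJ_{2\lambda}. \tag{10}$$

By (2), in the variables $\Theta_\lambda x_s$ the field $J_\lambda$ has total defect $O(M/\lambda)$. We apply Proposition 4 in those variables and express its output in the original ones.

For $a=1$, doubling $\lambda$ halves the bound on the core and loses a factor four in accuracy. Two iterations almost exactly repair that loss. The recursion below is a polynomially stabilized W-cycle in the sense of [AV89].

**Proposition 5** *If $a\le1$ or $\Gamma$ is split, every $\Gamma$-field can be solved in $\tilde O(M)$ operations.*

*Proof.* If $\Gamma$ is split, use coordinates along the two lines and treat each coordinate as a scalar site. Up to constant factors, every edge becomes two scalar links. Each evidence term is a sum of two squares of linear forms, and each such square is a scalar link or scalar evidence. Apply Corollary 4.1 with $\Delta=0$.

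Now let $a\le1$. Fix $\theta$, put $k=\lceil\log_2M\rceil$, and suppose we have sketches of the fields $H_i=J_{2^i}+\theta I$ for $0\le i\le k$. Apply Proposition 4 to them in increasing order. This gives forms $\hat H_i$, with cores $S_i$ of size $\tilde O(M/2^i)$ on site sets $T_i$. When treating $H_{i+1}$, take $T=T_i$.

We construct symmetric operators $Z_i$ with

$$S_i^{-1}/\omega_i\preceq Z_i\preceq S_i^{-1}.$$

The last core has size $\tilde O(1)$, so take $Z_k=S_k^{-1}$ and $\omega_k=1$.

Put $\chi=(1+\eta)/(1-\eta)$. By (10),

$$\chi^{-1}\hat H_i^{-1}\preceq\hat H_{i+1}^{-1}\preceq4\chi\hat H_i^{-1}.$$

Restrict $\hat H_{i+1}^{-1}$ to $T_i$, substitute $Z_{i+1}$ for $S_{i+1}^{-1}$, and divide by $4\chi$. The resulting operator $Y$ satisfies

$$\alpha S_i^{-1}\preceq Y\preceq S_i^{-1},\qquad\alpha=\frac1{4\chi^2\omega_{i+1}}.$$

By Proposition 4 (iv), applying $Y$ costs $\tilde O(M/2^i)$ operations and one application of $Z_{i+1}$. Define

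$$Z_i=\frac4{(1+\alpha)^2}\big((1+\alpha)Y-YS_iY\big).$$

The polynomial $4y(1+\alpha-y)/(1+\alpha)^2$ maps $[\alpha,1]$ into $[4\alpha/(1+\alpha)^2,\,1]$. So we may take

$$\omega_i=\frac{(1+\alpha)^2}{4\alpha}\le\chi^2\omega_{i+1}+1.$$

Since $\chi^{2k}=O(1)$, every $\omega_i$ is $O(L)$.

One application of $Z_i$ uses two of $Y$. Its cost therefore obeys $t_i\le2t_{i+1}+\tilde O(M/2^i)$, with a logarithmic factor independent of $i$. Hence $t_i=\tilde O(M/2^i)$. Substituting $Z_i$ into $\hat H_i^{-1}$ gives a preconditioner for each $H_i$, with quality $O(L)$ and cost $\tilde O(M)$.

Run continuation on all $k+1$ fields at once. There are $O(L^2)$ uses of Lemma 5 and Proposition 4, so the total failure probability is $O(L^{-2})$. At the end we have a preconditioner for $J$, and Richardson iteration completes the solve. □

### 4.5 Higher Degrees

**Proposition 6** *If $2\le a<\infty$, every $\Gamma$-field can be solved in $\tilde O(M^{2-1/(a+1)})$ operations.*

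*Proof.* Put $\lambda=M^{1/(a+1)}$. As in Corollary 4.1, continuation gives a factorization $\hat J$ of $J_\lambda+\theta I$, with $\theta\le\lambda_{\min}(J)$, in $\tilde O(M+(M/\lambda)^2)$ operations. By (10), $\hat J\preceq4J$ and $J\preceq2\lambda^{2a}\hat J$.

The core satisfies $S\succeq\theta I/2$. Replace it by $\theta I/2$ and call the resulting form $Q$. Then $Q^{-1}$ can be applied in $\tilde O(M)$ operations. Also $\hat J-Q$ is positive semidefinite of rank $r=\tilde O(M/\lambda)$.

It follows that all eigenvalues of $Q^{-1}J$ are at least $1/4$, and at most $r$ exceed $2\lambda^{2a}$. For each such outlier $\xi$, the factor $1-y/\xi$ vanishes at $\xi$ and has modulus at most one on $[1/4,2\lambda^{2a}]$. Multiply these factors by a Chebyshev polynomial for that interval, as in [AL86]. This shows that preconditioned conjugate gradients converge in

$$r+O\big(\lambda^a\log(1/\epsilon)\big)=\tilde O(M^{a/(a+1)})$$

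iterations, each of cost $\tilde O(M)$. □

Propositions 5 and 6, together with Corollary 3.1, prove Proposition 1.

## 5 Conclusion

For any finite set of invertible couplings, the cost of inference on arbitrary graphs is governed by the growth of the normalized walk-products. Nearly linear inference extends from bounded growth, which contains the scalar walk-summable fields, to linear growth. Apart from the split case, it extends no further unless general sparse systems can be solved polynomially faster than by conjugate gradients.

Three questions remain. First, for finite $a\ge2$ there is a gap between the exponents $2-2/(a+1)$ and $2-1/(a+1)$. The lower expression is exact at $a=1$, and it is natural to ask whether it is always attainable. Second, the results count exact arithmetic operations and carry large logarithmic factors, so a finite-precision analysis is still needed. Third, singular couplings and factors on three or more sites lie outside this classification. Treating them would require a notion of growth for linear relations in place of matrices.
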